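# LINEAR OPTIMIZATION WITH SYMMETRIC CRITERIA: THE NUMBER OF COMPONENTS OF THE EFFICIENT SET

Claude

*Autonomous unpublished manuscript*

**Abstract.** – The equitably efficient set of a multiple criteria linear program is connected. If the principle of transfers is dropped and impartiality is kept, one obtains the symmetric efficient set, for which an example with two components is known. This paper determines how far the failure of connectivity can go. For $m$ criteria and a feasible set defined by equations only, the largest number of components is $(m!)^{m-3}e^{O(m)}$, and two equations suffice to reach this order. With $N$ inequalities and $m\ge6$, the largest number lies between $2^{\lfloor N/2\rfloor}(m!)^{m-O(1)}$ and $2^N(m!)^{m+O(1)}$. On the standard simplex in $n$ variables, $4\le n\le m$, it is $m^{\Theta(n^2)}$. The last two estimates, and the lower bound in the first, remain valid when transfers are accepted at any fixed rate below one.

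Keywords: Multiple criteria, linear programming, symmetric efficiency, equity, connectivity.

**Résumé.** – Nous estimons le nombre maximal de composantes connexes de l'ensemble symétriquement efficace d'un programme linéaire à $m$ critères. Sans contraintes d'inégalité, ce nombre vaut $(m!)^{m-3}e^{O(m)}$, et deux équations suffisent pour atteindre cet ordre. Nous donnons aussi des bornes pour les polyèdres généraux, le simplexe et les transferts partiels.

Mots clés : Critères multiples, programmation linéaire, efficacité symétrique, équité, connexité.

## 1. INTRODUCTION

In many decision problems all criteria measure the same quantity, such as the cost borne by each client or the loss in each of several equally likely scenarios. Two requirements are then commonly added to Pareto-optimality. Impartiality says that the order in which the outcomes are listed is irrelevant. The principle of transfers says that it is an improvement to shift a small burden from a worse outcome to a better one. Impartiality alone leads to symmetric efficiency [1], and the two together lead to the equitable efficiency of Kostreva and Ogryczak [2]. Connectivity of the solution set matters in both cases, since it decides whether the set can be explored by moving through efficient solutions only.

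We deal with the problem
$$\min\{Cx:\ x\in Q\}\tag{1}$$
where

- $C$ is a real $m\times n$ matrix, $m\ge2$, whose rows are the criteria,
- $Q\subset\mathbb R^n$ is given by linear equations and at most $N$ linear inequalities, sign constraints included,
- $A=CQ$ is the set of attainable achievement vectors.

Kostreva and Ogryczak proved that the equitably efficient set of (1) is connected [2, Prop. 4.5]. They also gave a bicriteria problem whose symmetric efficient set has two components [2, Ex. 2.1]. Later work has described the equitable preference through sectors and cones and has developed scalarizations [3, 4]. In portfolio selection with equally likely scenarios, symmetric efficiency is efficiency under first-order stochastic dominance. The literature on stochastic dominance has produced efficiency tests and results on the convexity of efficient sets [5–7]. We know of no earlier estimate of how many components a symmetric efficient set may have.

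We give nearly matching lower and upper bounds on this number. We also show that the connectivity theorem of [2] does not survive any proportional weakening of the principle of transfers. For this we use a rate $\gamma\in[0,1]$: lowering a worse outcome by $\varepsilon$ justifies raising a better one by $\gamma\varepsilon$. The idea of such a rate is taken from Müller, Scarsini, Tsetlin and Winkler [8]. Symmetric efficiency corresponds to $\gamma=0$ and equitable efficiency to $\gamma=1$.

Let $\kappa_\gamma(m,N)$ be the largest number of components of the $\gamma$-efficient set of (1), the number of variables being unrestricted. Let $\lambda_\gamma(m,n)$ be the largest number when $Q=\{x\ge0:\sum_jx_j=1\}\subset\mathbb R^n$. By [2], both equal one for $\gamma=1$. Our main result is that for $m\ge4$
$$L(m):=(m-2)!\,\big((m-2)!-1\big)^{m-2}\ \le\ \kappa_0(m,0)\ \le\ \binom{m!+m-2}{m-2}.\tag{2}$$
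Both bounds are $(m!)^{m-3}e^{O(m)}$. The lower bound needs only two equations, and it holds for every $\gamma<1$. Furthermore, for every $\gamma<1$,
$$2^{\lfloor N/2\rfloor}L(m-2)\ \le\ \kappa_\gamma(m,N)\ \le\ 2^N\big((m+2)!\big)^m\qquad(m\ge6),\tag{3}$$
$$\lambda_\gamma(m,n)=m^{\Theta(n^2)}\qquad(4\le n\le m),\tag{4}$$
with absolute constants in (4).

Section 2 defines $\gamma$-efficiency and reduces the construction of examples to a question about orbits of the permutation group. Section 3 contains the constructions. In Section 4 we prove the upper bounds and show which shapes can be realized.

## 2. EFFICIENCY WITH PARTIAL TRANSFERS

For a permutation $\sigma$ we write $\sigma y=(y_{\sigma(1)},\dots,y_{\sigma(m)})$. The vector $\Theta(y)$ lists the coordinates of $y$ in nonincreasing order, and $\mu(y)$ is their mean. We put $\mathbf 1=(1,\dots,1)$ and $H=\{v\in\mathbb R^m:\mu(v)=0\}$. Let $K_\gamma$ be the convex cone generated by the $m(m+1)/2$ vectors
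$$e_i\quad(1\le i\le m),\qquad e_i-\gamma e_j\quad(1\le i<j\le m).\tag{5}$$

**DEFINITION 2.1:** *A vector $y'$ $\gamma$-dominates $y$, iff $\Theta(y)-\Theta(y')\in K_\gamma\setminus\{0\}$. The set of those $y\in A$ which are not $\gamma$-dominated by any vector of $A$ is denoted by $E_\gamma(A)$. A solution $x\in Q$ is $\gamma$-efficient, iff $Cx\in E_\gamma(A)$.*

The cone $K_0$ is the nonnegative orthant, so $0$-dominance is symmetric dominance. The cone $K_1$ consists of the vectors with nonnegative partial sums, so $1$-dominance is equitable dominance [2, Cor. 2.1].

Components may be counted in the criterion space. Indeed, by Hoffman's error bound [9] the convex sets $\{x\in Q:Cx=y\}$ depend continuously on $y\in A$ in the Hausdorff metric. Their points of least Euclidean norm therefore depend continuously on $y$, and the $\gamma$-efficient set deformation retracts onto a copy of $E_\gamma(A)$. Note also that affine criteria are admissible in (1), since an equation can fix an additional variable at one.

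**From now on $\gamma\in[0,1)$ is fixed.** Put $c_\gamma=(1-\gamma)/(m(1+\gamma))$. Every generator $g$ in (5) satisfies $\mu(g)\ge c_\gamma\|g\|_1$. By the triangle inequality, so does every element of $K_\gamma$. Hence, if $y'$ $\gamma$-dominates $y$, then
$$\mu(y)-\mu(y')\ \ge\ c_\gamma\|\Theta(y)-\Theta(y')\|_1\ >\ 0.\tag{6}$$
Thus, when the mean is almost constant on $A$, a vector can be dominated only by vectors close to its own permutations. We exploit this by lifting subsets of $H$ slightly in the direction $\mathbf 1$.

**DEFINITION 2.2:** *Let $P\subset H$ be closed and nonempty, and let $\omega:H\to\mathbb R$ be Lipschitz. Put*
$$D(P,\omega)=\{v\in P:\ \omega(v)\le\omega(\sigma v)\text{ for every }\sigma\text{ with }\sigma v\in P\}.$$
*For $\delta>0$ write $v^\delta=v+\delta\omega(v)\mathbf 1$. A set $A$ is a $\delta$-lift of $(P,\omega)$, iff*
$$\{v^\delta:v\in P\}\ \subset\ A\ \subset\ \{v+t\mathbf 1:\ v\in P,\ t\ge\delta\omega(v)\}.$$

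**PROPOSITION 2.1:** *Let $A$ denote an arbitrary $\delta$-lift of $(P,\omega)$.*

*(a) For every $\delta>0$ we have $E_\gamma(A)\subset\{v^\delta:v\in D(P,\omega)\}$.*

*(b) If $P=H$, then equality holds in (a) for all sufficiently small $\delta$.*

*(c) For each $v\in D(P,\omega)$ we have $v^\delta\in E_\gamma(A)$ for all sufficiently small $\delta$.*

*Proof:* (a) Let $y=v+t\mathbf 1\in A$ with $v\in P$. Suppose that $\sigma v\in P$ and $t>\delta\omega(\sigma v)$ for some $\sigma$, possibly the identity. Then $\Theta(y)-\Theta((\sigma v)^\delta)$ is a positive multiple of $\mathbf 1$, so $y$ is dominated. If there is no such $\sigma$, then $y=v^\delta$ and $v\in D(P,\omega)$.

(b) The function $G(y)=\min_\sigma\omega(\sigma y-\mu(y)\mathbf 1)$ satisfies $G(y)=G(\Theta(y))$. It has a Lipschitz constant $\Lambda$ with respect to $\|\cdot\|_1$. Let $\delta\Lambda<c_\gamma$ and put $\Phi=\mu-\delta G$. If $y'$ $\gamma$-dominates $y$, then by (6)
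$$\Phi(y)-\Phi(y')\ge(c_\gamma-\delta\Lambda)\,\|\Theta(y)-\Theta(y')\|_1>0.$$
Now $\Phi\ge0$ on $A$, while $\Phi(v^\delta)=0$ for $v\in D(H,\omega)$. Hence these vectors $v^\delta$ are nondominated.

(c) Let $\omega'=\omega+M\operatorname{dist}(\cdot,P)$. Those permutations of $v$ which lie outside $P$ have positive distance from $P$. Thus $v\in D(H,\omega')$ for large $M$. By (b), for small $\delta$ the vector $v^\delta$ is nondominated in $\{u+t\mathbf 1:u\in H,\ t\ge\delta\omega'(u)\}$. This set contains $A$. □

The projection $y\mapsto y-\mu(y)\mathbf 1$ maps $E_\gamma(A)$ continuously into $D(P,\omega)$, by (a). For small $\delta$ its image contains any prescribed finite subset of $D(P,\omega)$, by (c). This gives the following corollary.

**COROLLARY 2.1:** *If $D(P,\omega)$ has at least $k$ components and $\delta$ is sufficiently small, then $E_\gamma(A)$ has at least $k$ components for every $\delta$-lift $A$ of $(P,\omega)$.*

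## 3. CONSTRUCTION TECHNIQUES

Let $R$ be a hyperplane in $H$. For a typical permutation $\sigma$, the condition $\sigma v\in R$ defines a hyperplane in $R$, and the part of it where $\omega(\sigma v)<\omega(v)$ is missing from $D(R,\omega)$. This provides up to $m!-1$ walls. They cannot be placed independently, because all of them are determined by the normal vector of $R$. We therefore start from a degenerate normal, for which the walls coincide in large bundles, and perturb it so that the bundles open into a grid.

**PROPOSITION 3.1:** *Let $V\subset H$ be a linear subspace of dimension $d+1\ge2$ which contains a vector with pairwise distinct coordinates. Let $a\in V$, let $\omega$ be linear, let $k\ge1$, and let $X$ be a nonempty finite subset of $\{v\in V:a\cdot v=1\}$. Suppose that for each $p\in X$ there are linear forms $\beta_1,\dots,\beta_d$ on $V$ and permutations $\sigma_{ij}$ $(1\le i\le d,\ 0\le j\le k)$ mapping $V$ onto itself, such that*

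*(i) the forms $a\cdot v,\beta_1(v),\dots,\beta_d(v)$ are linearly independent on $V$, and $\beta_i(p)=1$;*

*(ii) $a\cdot\sigma_{ij}v=\beta_i(v)$ for all $v\in V$;*

*(iii) $\omega(\sigma_{ij}p)<\omega(p)$, and for each $i$ the points $\sigma_{i0}p,\dots,\sigma_{ik}p$ are distinct.*

*Then there exist $c\in V$, $\varepsilon>0$ and a $d$-dimensional simplex $P_0$ in*
$$R=\{v\in V:(a+\varepsilon c)\cdot v=1\}$$
*such that each of $D(R,\omega)$ and $D(P_0,\omega)$ has at least $|X|\,k^d$ components.*

*Proof:* Choose $c\in V$ with pairwise distinct coordinates and such that, for every $p$ and $i$, the numbers $t_{ij}=-c\cdot\sigma_{ij}p$ $(0\le j\le k)$ are distinct. This only requires avoiding finitely many proper subspaces of $V$.

Fix $p\in X$ and renumber so that $t_{i0}<\dots<t_{ik}$. Put $\Delta=\min_{i,j}(t_{ij}-t_{i,j-1})$ and $\rho=\Delta+\max_{i,j}|t_{ij}|$. Write the points of $V$ as $v=p+\varepsilon z$, and use the coordinates $z_0=a\cdot z$ and $z_i=\beta_i(z)$. The equation of $R$ becomes
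$$z_0+c\cdot p+\varepsilon\,c\cdot z=0.$$
For small $\varepsilon$ it determines $z_0$, so $z_1,\dots,z_d$ are affine coordinates on $R$. Let $Z\subset R$ be the cube $|z_i|\le\rho$ $(1\le i\le d)$. On $Z$ the vector $z$ is bounded uniformly as $\varepsilon\to0$.

By (i) and (ii), the point $\sigma_{ij}v$ belongs to $R$ exactly when
$$f_{ij}(v):=z_i-t_{ij}+\varepsilon\,c\cdot\sigma_{ij}z=0.$$
Take $\varepsilon$ so small that on $Z$, for all $i$ and $j$,
$$|f_{ij}(v)-(z_i-t_{ij})|<\Delta/2\qquad\text{and}\qquad\omega(\sigma_{ij}v)<\omega(v).\tag{7}$$
The second requirement can be met because of (iii). It implies that no zero of any $f_{ij}$ in $Z$ belongs to $D(R,\omega)$.

For $s\in\{1,\dots,k\}^d$ define the cell
$$U_s=\{v\in Z:\ f_{i,s_i-1}(v)>0>f_{i,s_i}(v)\ \text{ for }i=1,\dots,d\}.$$
The first inequality in (7) has three consequences.

- We have $f_{i0}>\dots>f_{ik}$ on $Z$, so the cells are disjoint.
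- The cell $U_s$ contains the point with $z_i=(t_{i,s_i-1}+t_{i,s_i})/2$.
- On a facet $z_i=\pm\rho$ of $Z$ all the functions $f_{i0},\dots,f_{ik}$ have the same strict sign, so the closure of $U_s$ avoids the boundary of $Z$.

Thus $U_s$ is a nonempty bounded open subset of $R$. At each of its boundary points some $f_{ij}$ vanishes, so its boundary misses $D(R,\omega)$. For small $\varepsilon$ this holds for all $p\in X$ at once, and the cubes of different points $p$ are disjoint. We have obtained $|X|k^d$ disjoint cells, each of which meets $D(R,\omega)$ in a relatively open and closed set.

We show that these intersections are nonempty. For small $\varepsilon>0$ the vector $a+\varepsilon c$ has distinct coordinates. A permutation which maps $R$ onto itself fixes the point of $R$ nearest to the origin. That point is a nonzero multiple of $a+\varepsilon c$, so the permutation is the identity. Hence, for $\sigma\ne\mathrm{id}$, the set $\{v\in R:\sigma v\in R\}$ is empty or a proper affine subspace of $R$. Every cell contains a point outside these finitely many sets, and such a point belongs to $D(R,\omega)$.

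Finally, take a ball centered at the origin which contains the closures of all cells. Let $P_0\subset R$ be a simplex containing the intersection of this ball with $R$. Permutations preserve the ball, so $D(P_0,\omega)$ and $D(R,\omega)$ coincide within it. The same cells therefore serve for $P_0$. □

**PROPOSITION 3.2:** *For $m\ge4$ there exist $c\in H$ and $\varepsilon,\eta>0$ such that the $\gamma$-efficient set of the problem*
$$\min\{(y_1,\dots,y_m):\ \ y_2-y_1+\varepsilon\,c\cdot y=1,\quad y_1+\dots+y_m=\eta\,y_1\}\tag{8}$$
*has at least $L(m)$ components.*

*Proof:* We apply Proposition 3.1 with $V=H$, $d=m-2$, $a=e_2-e_1$ and $\omega(v)=v_1$. Let $X$ consist of those rearrangements $p$ of $(1,\dots,m)-\frac{m+1}2\mathbf 1$ in which $p_2$ is the largest and $p_1$ the second largest coordinate. Then $a\cdot p=1$ and $|X|=(m-2)!$.

Given $p\in X$, let $\pi(i)$ be the position of its $i$-th smallest coordinate, and put
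$$\beta_i(v)=v_{\pi(i+1)}-v_{\pi(i)}\qquad(i=1,\dots,m-2).$$
Together with $a\cdot v=v_{\pi(m)}-v_{\pi(m-1)}$, these differences are coordinates on $H$, and they all equal one at $p$. This is (i).

As $\sigma_{i0},\dots,\sigma_{ik}$ take all $(m-2)!$ permutations with $\sigma(1)=\pi(i)$ and $\sigma(2)=\pi(i+1)$. They satisfy (ii). They also satisfy (iii), since $\omega(\sigma p)=p_{\pi(i)}<p_1$ and $p$ has distinct coordinates.

Hence $k=(m-2)!-1$, and $D(R,\omega)$ has at least $L(m)$ components. The lift $\{v+\delta v_1\mathbf 1:v\in R\}$ is the feasible set of (8) with $\eta=m\delta/(1+\delta)$. Corollary 2.1 completes the proof. □

*Example 3.1:* With five criteria, problem (8) can have at least $750$ components. With six criteria it can have at least $24\cdot23^4=6\,716\,184$. For $\eta<1$ every feasible point of (8) is Pareto-optimal, since the second equation has the positive normal $(1-\eta,1,\dots,1)$. The equitably efficient set is connected. The fragmented set thus lies between two connected sets.

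Next we show that every two inequalities can double the number of components. We use the folding device of Ben-Tal and Nemirovski [10], applied to a parabola as in Yarotsky [11].

**PROPOSITION 3.3:** *For $m\ge6$ and $k\ge0$ we have $\kappa_\gamma(m,2k)\ge2^kL(m-2)$.*

*Proof:* Let $J_0=\{0\}$ and $J_k=\{\pm(2^{k-1}+j):j\in J_{k-1}\}$. The set $J_k$ is symmetric about zero and consists of $2^k$ integers of equal parity, all of absolute value below $2^k$. Put
$$F_k(s)=\max_{j\in J_k}(2js-j^2)=s^2-\operatorname{dist}(s,J_k)^2.$$
Let $k\ge1$ and $b=2^{k-1}$. Since $b+j>0$ for $j\in J_{k-1}$,
$$F_k(s)=\min_{r\ge|s|}\ \max_{j\in J_{k-1}}\big(2(b+j)r-(b+j)^2\big)=\min_{r\ge|s|}\big(2br-b^2+F_{k-1}(r-b)\big).$$
As $F_0=0$, induction shows that $F_k(s)$ is the minimum of an affine function of $k$ auxiliary variables, subject to $2k$ linear inequalities in these variables and $s$.

Define
$$h(s)=F_k(s+\tfrac12)-s-\tfrac14=s^2-\operatorname{dist}(s+\tfrac12,J_k)^2.$$
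For $j\in J_k$ we have $h(s)<h(-s)$ at $s=j+\frac12$, and $h(s)>h(-s)$ at $s=j-\frac12$. Hence the $2^k$ points $j+\frac12$ lie in different components of $W=\{s:h(s)\le h(-s)\}$.

Let $R$ and $\omega(v)=v_1$ be as in the proof of Proposition 3.2, for $m-2$ criteria. For a constant $T$, consider the affine subspace $P\subset H$ formed by the points
$$[v,s]=\Big(v-\tfrac{2T}{m-2}\mathbf 1,\ T+s,\ T-s\Big),\qquad v\in R,\ s\in\mathbb R.$$
Put $\tilde\omega([v,s])=v_1+h(s)$. Both $v_1$ and $s$ are affine functions of the coordinates, so $\tilde\omega$ extends to a Lipschitz function on $H$. Permuting the first $m-2$ coordinates, or the last two, shows that $[v,s]\mapsto(v,s)$ maps $D(P,\tilde\omega)$ into $D(R,\omega)\times W$.

Choose points $v$ in $L(m-2)$ different components of $D(R,\omega)$, and let $s\in J_k+\frac12$. For large $T$, in each of these finitely many vectors $[v,s]$ the last two coordinates are the only pair with sum $2T$. Any permutation of $[v,s]$ lying in $P$ then has the form $[\sigma v,\pm s]$ with $\sigma v\in R$. So $[v,s]\in D(P,\tilde\omega)$, and this set has at least $2^kL(m-2)$ components.

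In the expression $[v,s]+\delta(v_1+h(s))\mathbf 1$, replace $F_k(s+\frac12)$ by the affine function of the auxiliary variables. The image of the resulting polyhedron, which has $2k$ inequalities, is a $\delta$-lift of $(P,\tilde\omega)$. Corollary 2.1 applies. □

In portfolio problems the number of criteria is usually much larger than the number of variables. For this case we need a subspace $V$ of small dimension which is preserved by many permutations. Regular polygons provide one.

**PROPOSITION 3.4:** *Let $4\le n\le m$. Then $\lambda_\gamma(m,n)\ge L(n)$. Moreover, for integers $r\ge2$ and $q\ge3$ with $2r\le n$ and $qr\le m$,*
$$\lambda_\gamma(m,n)\ge(q^{r-1}-2)^{2r-1}.\tag{9}$$

*Proof:* For linear $\omega$ and a $d$-dimensional simplex $P_0$, the lift $\{v^\delta:v\in P_0\}$ is the convex hull of $d+1$ points. It is therefore the attainable set of a problem on the standard simplex with any $n\ge d+1$. Appending zero coordinates to $P_0$ does not change $D(P_0,\omega)$, because $(v,0)$ is a permutation of $(v',0)$ only if $v$ is a permutation of $v'$. So we are free to use fewer than $m$ criteria. The first bound now follows from the proof of Proposition 3.2 with $n$ criteria, using $P_0$ in place of $R$.

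For (9) we use $qr$ criteria, indexed by pairs $(j,l)$ with $1\le j\le r$ and $l\in\mathbb Z/q\mathbb Z$. Let $\zeta=e^{2\pi\mathrm i/q}$, and let $V$ consist of the vectors
$$v_{j,l}=\operatorname{Re}(\zeta^lu_j),\qquad(u_1,\dots,u_r)\in\mathbb C^r.$$
Then $V\subset H$, and the $2r$ forms $v_{j,0},v_{j,1}$ are coordinates on $V$. The $qr$ forms $v_{j,l}$ are pairwise different on $V$, so a generic vector of $V$ has distinct coordinates.

Let $a\in V$ represent the form $v_{1,0}$. Let $\beta_1,\dots,\beta_{2r-1}$ be the remaining forms among $v_{j,0},v_{j,1}$. Let $p\in V$ be the point at which all $2r$ forms equal one, and put $X=\{p\}$ and $\omega(v)=p\cdot v$. Then (i) holds.

For the form $\beta_i=v_{j,l}$, exchange the blocks $1$ and $j$ (if $j\ne1$), shift the new first block cyclically by $l$, and shift the other $r-1$ blocks cyclically by arbitrary amounts. These $q^{r-1}$ permutations preserve $V$ and satisfy (ii). They give distinct images of $p$, since all parameters $u_j$ of $p$ are nonzero. At most one image equals $p$. The others have the same norm as $p$, and so they satisfy $p\cdot\sigma p<p\cdot p$. Thus Proposition 3.1 applies with $d=2r-1$ and $k=q^{r-1}-2$, and Corollary 2.1 gives (9). □

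In particular, four assets and $m\ge6$ scenarios can produce at least $(\lfloor m/2\rfloor-2)^3$ components.

## 4. STRUCTURE OF THE EFFICIENT SET

The upper bounds rest on the fact that a convex set, however many facets it has, separates space no more effectively than a hyperplane. Results of this kind are due to Katona [12] and Kovalev [13]. We prove the variant needed here, using two standard theorems [14, Cor. 3.45 and Cor. 4G.3].

- *Alexander duality.* If $Y$ is a nonempty, proper, compact, locally contractible subset of the sphere $S^i$, then $\tilde H_{i-1}(S^i\setminus Y)\cong\tilde H^0(Y)$.
- *Nerve theorem.* A finite union of open convex sets is homotopy equivalent to the nerve of the family.

We call a set *semi-open* if it is defined by a finite system of linear inequalities, each of which may be strict or weak.

**PROPOSITION 4.1:** *If $P$ is a convex polytope and $B_1,\dots,B_\nu$ are semi-open, then $P\setminus\bigcup_jB_j$ has at most $\sum_F\binom{\nu}{\dim F}$ components. The sum extends over the nonempty faces $F$ of $P$, including $P$.*

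*Proof:* Fix finitely many points in different components. Replace each weak inequality $\ell\ge0$ defining $B_j$ by $\ell>-\eta$. For small $\eta>0$ the resulting open convex sets $B_j'\supset B_j$ still miss the fixed points. It is therefore enough to bound the number of components of $P\setminus\bigcup_jB_j'$, which is a finite union of polytopes.

Assign to each component $Y$ a face $F$ of least dimension which meets it. A vertex receives at most one component. Let $F$ have dimension $i\ge1$, and suppose that it receives $b\ge1$ components. Put $U=\operatorname{aff}F\cap\bigcup_jB_j'$.

For each of these components, $Y\cap F$ is compact, is open in $F\setminus U$, and lies in the relative interior of $F$. Hence it is compact and open in $\operatorname{aff}F\setminus U$. In particular $U\ne\emptyset$. In the sphere $S^i=\operatorname{aff}F\cup\{\infty\}$, the set $S^i\setminus U$ thus has at least $b+1$ components, one of them containing $\infty$. It is compact and semialgebraic, hence locally contractible.

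By Alexander duality, $b\le\operatorname{rank}\tilde H_{i-1}(U)$. By the nerve theorem, this rank is at most the number of $(i-1)$-simplices of a complex on at most $\nu$ vertices, which is at most $\binom\nu i$. □

**PROPOSITION 4.2:** *Let $A$ be an affine subspace of dimension $d$. If $d\ge m-1$, then $E_0(A)$ is convex or empty. If $d\le m-2$, then $E_0(A)$ has at most $\binom{m!+d}{d}\le\binom{m!+m-2}{m-2}$ components.*

*Proof:* Assume that $E_0(A)\ne\emptyset$. Then the direction space of $A$ contains no nonzero nonnegative vector. Hence there is a strictly positive vector $w$ such that $w\cdot y$ has a constant value $w_0$ on $A$. The set
$$B=A+(\mathbb R^m_+\setminus\{0\})=(A+\mathbb R^m_+)\cap\{y:w\cdot y>w_0\}$$
is semi-open and disjoint from $A$. A vector $y\in A$ is symmetrically dominated exactly when $\sigma y\in B$ for some $\sigma\ne\mathrm{id}$.

If $d\ge m-1$, then $A=\{y:w\cdot y=w_0\}$. In this case $E_0(A)=\{y\in A:w\cdot\sigma y\le w_0\text{ for all }\sigma\}$, which is convex.

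If $d\le m-2$, enclose any finite set of points from different components in a $d$-dimensional simplex in $A$. Proposition 4.1 with $\nu=m!-1$ bounds the number of these points by
$$\sum_{i=0}^d\binom{d+1}{i+1}\binom{m!-1}{i}=\binom{m!+d}{d}.\qquad\square$$

Thus, for symmetric efficiency, one equation in place of the two in (8) would leave at most one component.

**PROPOSITION 4.3:** *We have $\kappa_\gamma(m,N)\le2^N((m+2)!)^m$. For $4\le n\le m$ we have $\lambda_\gamma(m,n)\le m^{2n(n+1)}$.*

*Proof:* Let $S=\{y:y_1\ge\dots\ge y_m\}$. Let $\Sigma$ be a set of permutations such that every $y\in A$ satisfies $\sigma y\in S$ for some $\sigma\in\Sigma$. Put $P_\sigma=\sigma A\cap S$, so that $\Theta(A)=\bigcup_{\sigma\in\Sigma}P_\sigma$.

The cone $K_\gamma$ is pointed. Hence a vector $y$ is $\gamma$-dominated by a vector of $A$ exactly when $\Theta(y)$ lies in one of the sets
$$B_{\tau,g}=P_\tau+K_\gamma+\{tg:t>0\},$$
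where $\tau\in\Sigma$ and $g$ is a generator in (5). These sets are semi-open. Indeed, if $P_\tau\ne\emptyset$, write $P_\tau+K_\gamma=\{y:\ell_i(y)\ge b_i\text{ for all }i\}$ with linear forms $\ell_i$. Then $\ell_i(g)\ge0$, and $B_{\tau,g}$ is obtained by making strict the inequalities with $\ell_i(g)>0$.

Consequently $E_\gamma(A)$ is the union, over $\sigma\in\Sigma$, of permuted copies of the sets $P_\sigma\setminus\bigcup B_{\tau,g}$. The number of sets removed is $\nu=|\Sigma|\,m(m+1)/2$. We shall also use that a linear image of a polyhedron has no more faces than the polyhedron, since preimages of faces are faces.

For the first bound let $\Sigma$ contain all permutations. Given finitely many points in different components of $P_\sigma\setminus\bigcup B_{\tau,g}$, truncate $P_\sigma$ by $y_1\le\rho$ and $y_m\ge-\rho$, with $\rho$ large enough to keep these points. The truncated set is a polytope. It is the image of a polyhedron with at most $N+m+1$ inequalities, so it has at most $2^{N+m+1}$ nonempty faces. Since $\nu\ge2m$, we have $\binom\nu i\le\nu^m/m!$ for $i\le m$. Proposition 4.1 gives
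$$\kappa_\gamma(m,N)\le m!\cdot2^{N+m+1}\,\frac{\nu^m}{m!}=2^{N+1}\big(m\,(m+1)!\big)^m\le2^N\big((m+2)!\big)^m.$$

For the second bound let $Q$ be the standard simplex and $d=n-1$. The pairs of criteria which are not identical on $\operatorname{aff}Q$ define at most $\binom m2$ hyperplanes of equality. These cut $\operatorname{aff}Q$ into at most $(\binom m2+1)^d\le m^{2d}$ regions. One permutation sorts $Cx$ on the closure of each region, so we may take $|\Sigma|\le m^{2d}$ and $\nu\le m^{2d+2}$.

Each $P_\sigma$ is the image of a polytope in $\operatorname{aff}Q$ with $n+m-1<2m$ inequalities. Every nonempty face of that polytope is obtained by turning at most $d$ of them into equations, so there are at most $(2m)^d\le m^{2d}$ such faces. Proposition 4.1 gives
$$\lambda_\gamma(m,n)\le m^{2d}\cdot m^{2d}\cdot m^{(2d+2)d}=m^{2(n-1)(n+2)}\le m^{2n(n+1)}.\qquad\square$$

**COROLLARY 4.1:** *The estimates (2), (3) and (4) hold. In particular, for all sufficiently large $m$,*
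$$e^{-2m}\,(m!)^{m-3}\ \le\ \kappa_0(m,0)\ \le\ m^2\,(m!)^{m-3}.$$

*Proof:* Propositions 3.2 and 4.2 give (2). By Stirling's formula,
$$L(m)\sim((m-2)!)^{m-1}=\Theta(m^3e^{-2m})\,(m!)^{m-3}.$$
The upper bound in (2) equals $m(m-1)(m!)^{m-3}(1+O(m^2/m!))$. Propositions 3.3 and 4.3 give (3).

The upper bound in (4) is contained in Proposition 4.3. For the lower bound we use Proposition 3.4. If $m<n^2$, then $L(n)=n^{\Omega(n^2)}=m^{\Omega(n^2)}$. If $m\ge n^2$, take $r=\lfloor n/2\rfloor$ and $q=\lfloor m/r\rfloor\ge2\sqrt m-1\ge\sqrt m+2$. The right-hand side of (9) is then at least $m^{(r-1)(2r-1)/2}$. □

Proposition 2.1 also shows that the efficient set can be given almost any shape.

**PROPOSITION 4.4:** *Let $D\subset H$ be a finite union of closed convex polyhedra which contains a permutation of every vector of $H$. Then there is a polyhedron $A\subset\mathbb R^m$ such that the projection along $\mathbf 1$ maps $E_\gamma(A)$ homeomorphically onto $D$.*

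*Proof:* Let $f_1,\dots,f_k$ be the $\ell_\infty$-distances from the nonempty polyhedra forming $D$. These functions are convex and piecewise linear. We use the standard identity
$$\psi:=\min_jf_j=\sum_jf_j-g,\qquad\text{where}\quad g=\max_j\sum_{l\ne j}f_l.$$
The function
$$\omega(v)=\sum_jf_j(v)+\sum_{\sigma\ne\mathrm{id}}g(\sigma v)=\psi(v)+\sum_\sigma g(\sigma v)$$
is convex and piecewise linear, and it differs from $\psi$ by a symmetric function. Thus $D(H,\omega)=D(H,\psi)$. The minimum of $\psi$ over the permutations of any vector is zero, so $D(H,\psi)=\{\psi=0\}=D$. Apply Proposition 2.1(b) to the polyhedron $A=\{v+t\mathbf 1:v\in H,\ t\ge\delta\omega(v)\}$. □

**COROLLARY 4.2:** *Every nonempty finite geometric simplicial complex in $\mathbb R^{m-1}$ is homotopy equivalent to the $\gamma$-efficient set of a linear problem with $m$ criteria.*

*Proof:* Place the complex in $\{v\in H:v_1>v_2\}$. Choose a point of it which minimizes $v_1-v_2$, and join this point by a perpendicular segment to the half-space $\{v\in H:v_1\le v_2\}$. The union of the complex, the segment and the half-space satisfies the assumption of Proposition 4.4. It deformation retracts onto the complex. □

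## 5. CONCLUSIONS

The connectivity theorem for equitable efficiency requires the full rate of transfer. At $\gamma=1$ the efficient set of a linear problem is connected. At every smaller rate, a problem with two equations can have $L(m)=(m!)^{m-3}e^{-O(m)}$ components. For symmetric efficiency and feasible sets defined by equations, this order is the largest possible. Inequalities can multiply the number by a factor exponential in $N$, and on a simplex with $n\ge4$ vertices the worst case grows like a polynomial in $m$ of degree $\Theta(n^2)$. A generation method which moves only through efficient solutions needs a separate starting point in each component.

These are worst-case results. The examples use small perturbations, with $\delta$ depending on $\gamma$, and they say nothing about typical data. Three gaps remain: the factor $e^{2m+O(\log m)}$ in (2), the base of the exponential in (3), which lies between $\sqrt2$ and $2$, and the constant in the exponent of (4).
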